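# Likelihood Ratio Tests for High-Dimensional Normal Distributions with Unknown Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Qi (2015) prove a central limit theorem for the likelihood ratio test (LRT) that several $p$-dimensional normal distributions are identical, when it is known which population each observation comes from. In this paper we study the two-population test with unknown labels. The likelihood is then also maximized over all splits of the $n$ observations into two groups of at least $p+m$ points, and $m=1$ gives the unrestricted LRT. For fixed $m$, $\limsup p/n<1/2$ and $p^2(\log n)/n\to\infty$, we prove that the null limit is the Gumbel distribution, with explicit constants. Two further results are obtained for $p/n\to y\in(0,1/2)$. First, for $m=1$ and two groups of equal size with a common covariance matrix, we find the limiting power function and the limiting probability that maximum likelihood recovers the labels. The limiting power equals the size until the Mahalanobis distance between the groups reaches an explicit threshold that is exponentially large in $n$. Second, for $m\to\infty$ and $m=o(n)$, we find to first order how much the search over labels inflates the null statistic. This amount has a phase transition at $m$ of order $\sqrt{n/\log n}$. The main tool is a Poisson approximation for exponentially many dependent Wishart determinants.

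**Keywords:** Likelihood ratio test, high-dimensional data, multivariate normal distribution, cluster analysis, Gumbel distribution, Poisson approximation, minimum covariance determinant.

**AMS Subject Classification:** Primary 62H15; secondary 62H30, 60G70.

## 1 Introduction

The classical tests of multivariate analysis were calibrated for a fixed dimension $p$ and a large sample size $n$. For modern data both numbers are large, and the chi-square approximations break down. Bai et al. (2009), Jiang and Yang (2013) and Jiang and Qi (2015) replace them with central limit theorems (CLTs). For later developments see, for example, Dette and Dörnemann (2020) on many groups, Dörnemann (2023) on non-normal data, and Han et al. (2023) and Zhao (2026) on alternatives. Jiang and Qi (2015, Section 4) ask in general what becomes of the Wilks theorem when the number of parameters diverges.

In this paper we investigate that question for a test in which the answer is not a CLT. Consider the hypothesis that two normal populations are identical. If the set $A$ of observations from the first population is known, the LRT statistic is Wilks' $\Lambda(A)$, and $\log\Lambda(A)$ is asymptotically normal by Theorem 3 of Jiang and Qi (2015). If the labels are unknown, the LRT statistic is $\min_A\Lambda(A)$. The minimizer is the maximum likelihood clustering of Scott and Symons (1971), a basic criterion of model-based cluster analysis.

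It has been observed since Day (1969) that normal likelihoods with unequal covariance matrices are attracted to spurious clusters, made of a few points close to a hyperplane; see also McLachlan and Peel (2000). Hartigan (1978) derives null distributions for univariate clustering with a common variance, and Davis et al. (2021) study high-dimensional maximum likelihood clustering with a common covariance matrix imposed. For unrestricted covariance matrices and growing $p$, to our knowledge, neither the null distribution nor the power of the LRT is known.

We prove three results.

First, suppose $\limsup p/n<1/2$ and $p^2(\log n)/n\to\infty$. Then the null limit is Gumbel, and with probability tending to one the optimal split has a group of the smallest permitted size. The CLT of Jiang and Qi comes from the behavior of the moment generating function of $\log\Lambda(A)$ near zero. Our constants come from the first pole of the same function.

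Second, suppose $p/n\to y\in(0,1/2)$ and the data form two groups of equal size that differ only in their means. The limit is then the maximum of a Gumbel variable and an independent normal variable, the latter being the one in the CLT with known labels. This gives the whole limiting power function. For example, when $y=0.2$ the correctly calibrated LRT is asymptotically no better than ignoring the data, even if the two groups are $e^{0.107n}$ standard deviations apart. At distance $e^{0.108n}$ it rejects, and recovers every label, with probability tending to one.

Third, one may try to exclude spurious clusters by requiring $p+m$ points in each group. For $p/n\to y\in(0,1/2)$, $m\to\infty$ and $m=o(n)$, we determine to first order the inflation of the null statistic caused by the search. It decays like $1/m$ until $m$ is of order $\sqrt{n/\log n}$, and only logarithmically afterwards.

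The difference between this work and earlier extreme value results is as follows. The determinant of a group of $p+1$ points is proportional to the squared volume of a simplex. For triangles in the plane, Poisson limits for small volumes are proved by Silverman and Brown (1978) and Grimmett and Janson (2003). There, almost all pairs of triangles are disjoint and hence independent. Here two typical groups share about $p^2/n$ points, and every $\Lambda(A)$ depends on the whole sample. Recent work on extremes over submatrices of Wishart matrices, such as Cai et al. (2021) and Dong et al. (2026), concerns eigenvalues of small principal minors.

Our main tool is Proposition 4.1, which reveals the data one coordinate at a time. It borrows the idea of producing independence through a tiny perturbation from Biskup and Louidor (2016) and Yakir and Zeitouni (2021). The proof of the third result adapts a martingale argument for directed polymers (Carmona and Hu, 2002; Comets et al., 2003).

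The rest of the paper is organized as follows. The null distribution is given in Section 2.1, the power in Section 2.2 and the phase transition in Section 2.3. Section 3 contains a summary and open problems. All proofs are in Section 4.

## 2 Main Results

Throughout the paper $p=p_n$ and limits are taken as $n\to\infty$. For $A\subset\{1,\dots,n\}$, $|A|$ is its size and $A^c$ is its complement. An *$l$-set* is such a subset of size $l$. We write $H(x)=-x\log x-(1-x)\log(1-x)$. The variable $G$ has the Gumbel distribution $P(G\le z)=\exp(-e^{-z})$, with $\alpha$ level critical value $g_\alpha=-\log(-\log(1-\alpha))$. The standard normal distribution function is $\Phi$.

### 2.1 Testing that Two Normal Distributions Are Identical without Labels

Let $\mathbf y_1,\dots,\mathbf y_n$ be independent $\mathbb R^p$-valued random vectors. Suppose $\mathbf y_i\sim N_p(\boldsymbol\mu_1,\boldsymbol\Sigma_1)$ for $i\in A^*$ and $\mathbf y_i\sim N_p(\boldsymbol\mu_2,\boldsymbol\Sigma_2)$ for $i\notin A^*$, with nonsingular covariance matrices. The set $A^*$ is unknown, except that it and its complement have at least $p+m$ elements for a given integer $m\ge1$. We test

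$$H_0:\ \boldsymbol\mu_1=\boldsymbol\mu_2,\ \boldsymbol\Sigma_1=\boldsymbol\Sigma_2\quad\text{vs}\quad H_a:\ H_0\text{ is not true}.\tag{2.1}$$

Let $\mathbf S_A$ be the sample covariance matrix of $\{\mathbf y_i;\,i\in A\}$ with divisor $|A|$, and let $\mathbf S$ be that of the whole sample. For a given split, minus the logarithm of the statistic of Wilks (1932) is

$$T(A)=\frac n2\log\det\mathbf S-\frac{|A|}2\log\det\mathbf S_A-\frac{n-|A|}2\log\det\mathbf S_{A^c}.$$

The LRT of (2.1) rejects for large values of

$$T_n=\max\{T(A);\ p+m\le|A|\le n/2\}.\tag{2.2}$$

Let $\hat A$ be a maximizer. Since $\mathbf S_A$ is singular when $|A|\le p$, the choice $m=1$ admits every split for which the likelihood is bounded. Set

$$h=p+m,\qquad \tau=\frac mh,\qquad M=\binom nh,\qquad N=\log M,$$

$$C_n=\frac2m\,e^{-np\tau H(h/n)/2}\,\frac{\prod_{j=1}^{p-1}\Gamma(\frac{p-j}2)}{\prod_{j=1}^{p}\Gamma(\frac{h-j}2)}\ \prod_{j=1}^p\frac{\Gamma(\frac{n-j}2)\,\Gamma(\frac{(n-h)(1-\tau)-j}2)}{\Gamma(\frac{n(1-\tau)-j}2)\,\Gamma(\frac{n-h-j}2)}.\tag{2.3}$$

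**THEOREM 1** *Let $m\ge1$ be fixed. Assume $\limsup p/n<1/2$ and $p^2(\log n)/n\to\infty$. Then, under $H_0$ in (2.1), $P(|\hat A|=p+m)\to1$ and $(T_n-\mu_n)/\sigma_n$ converges in distribution to $G$, where*

$$\mu_n=\frac{p+m}{m}\log(MC_n)\quad\text{and}\quad\sigma_n=\frac{p+m}m.$$

By Theorem 1, an asymptotic size-$\alpha$ rejection region is $T_n\ge\mu_n+\sigma_ng_\alpha$.

For an $h$-set $A$, the function $Ee^{sT(A)}$ has its first pole at $s=\tau$, and $C_n=\lim_{s\uparrow\tau}(1-s/\tau)Ee^{sT(A)}$. To see the size of $\mu_n$, define

$$f(x)=\frac x2\Big[p+(x-p)\log\Big(1-\frac px\Big)\Big],\qquad \nu(l)=f(l)+f(n-l)-f(n).$$

We show in Section 4.1 that $ET(A)=\nu(|A|)+O(p\log p)$ under $H_0$, and that

$$\mu_n=\frac hmN+\nu(h)+O(p\log p).\tag{2.4}$$

The lower bound on $p$ in Theorem 1 has the right order. Suppose $p\to\infty$ and $p^2\log n=o(n)$. Then $\mu_n$ and $\sigma_n$ are $o(n)$. Splitting the sample at the median of the first coordinate gives $T_n\ge-\frac n2\log(1-\frac2\pi)+o_P(n)$ by (4.1) below. Hence $(T_n-\mu_n)/\sigma_n\to\infty$ in probability.

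If the labels are regarded as drawn with unknown proportions, the criterion acquires an entropy term (Symons, 1981). In that case no lower bound on the growth of $p$ is needed.

**COROLLARY 1** *Let $m=1$, $p\to\infty$ and $\limsup p/n<1/2$. Let $\tilde T_n$ be the maximum of $T(A)-nH(|A|/n)$ over the sets in (2.2). Then, under $H_0$, $(\tilde T_n+nH(h/n)-\mu_n)/\sigma_n$ converges in distribution to $G$.*

### 2.2 Power of the Test and Recovery of the Labels

Let $n$ be even and $p/n\to y\in(0,1/2)$. Theorem 3 of Jiang and Qi (2015) says that, under $H_0$ and for a given set $A$ of size $n/2$,

$$\frac{T(A)-\bar\mu_n}{n}\ \text{ converges in distribution to }\ N(0,\sigma^2),\tag{2.5}$$

where $\sigma^2=\frac14\log\frac{(1-y)^2}{1-2y}$ and

$$\bar\mu_n=p+\frac n4\Big[(n-2p-3)\log\Big(1-\frac{2p}{n-2}\Big)-(2n-2p-3)\log\Big(1-\frac pn\Big)\Big].$$

**THEOREM 2** *Let $m=1$ and $p/n\to y\in(0,1/2)$. Assume $|A^*|=n/2$ and $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2$. Put $D_n^2=(\boldsymbol\mu_1-\boldsymbol\mu_2)'\boldsymbol\Sigma_1^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_2)$, and suppose*

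$$\kappa_n:=\frac12\log\Big(1+\frac{D_n^2}4\Big)-\frac{\mu_n-\bar\mu_n}n\to\kappa\in[-\infty,\infty].$$

*Let $Z\sim N(0,1)$ be independent of $G$. Then the following hold.*

*(i) $(T_n-\mu_n)/n$ converges in distribution to $\max\{yG,\ \kappa+\sigma Z\}$.*

*(ii) The power of the size-$\alpha$ test converges to $1-(1-\alpha)\,\Phi\big((yg_\alpha-\kappa)/\sigma\big)$.*

*(iii) The probability that $\hat A$ gives exactly the true split converges to $P(\kappa+\sigma Z>yG)$. For every $\epsilon>0$, with probability tending to one, either $\hat A$ gives the true split, or $|\hat A|=p+1$ and the proportion of $\hat A$ lying in $A^*$ is within $\epsilon$ of $1/2$.*

By (2.4), the critical distance is $D_n=\exp\{(\gamma(y)+o(1))n\}$, where

$$\gamma(y)=yH(y)+\frac{1-2y}2\Big[\Big(\frac12-y\Big)\log(1-2y)-(1-y)\log(1-y)\Big].$$

For $y=0.1,\,0.2,\,0.3,\,0.4$ this constant is about $0.0347,\ 0.1077,\ 0.1965,\ 0.2838$. Below the critical distance the limiting power is exactly $\alpha$. With known labels, the same statistic $T(A^*)$ gives a consistent test as soon as $D_n\to\infty$; see (4.14).

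### 2.3 Testing with a Growing Lower Bound on the Group Sizes

We now let $m=m_n$ grow. Put $\ell=\log(p/m)$ and

$$\Psi_n=\begin{cases}\dfrac Nm+\dfrac{m\ell}4,& m^2\ell\le4N,\\[2mm] \sqrt{N\ell},& m^2\ell>4N.\end{cases}$$

**THEOREM 3** *Assume $p/n\to y\in(0,1/2)$, $m\to\infty$ and $m=o(n)$. Then, under $H_0$ in (2.1), the following hold in probability:*

$$\frac{T_n-\nu(h)}{p\,\Psi_n}\to1\qquad\text{and}\qquad\frac1{\Psi_n}\min_{|A|=h}\big(\log\det\mathbf S_A-E\log\det\mathbf S_A\big)\to-2.$$

The two formulas for $\Psi_n$ meet at $m\sim\sqrt{8H(y)\,n/\log n}$. Above this point, $\Psi_n$ is to first order the maximum of $M$ independent normal variables with the variance of $\frac12\log\det\mathbf S_A$, as in the random energy model of Derrida (1981). Below it, the pole of the moment generating function takes over. The second statement describes the minimum covariance determinant of Rousseeuw (1985) when the subset size is close to the dimension.

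## 3 Conclusions and Discussions

We study the LRT for the equality of two normal populations with unknown labels. With known labels, a new centering and scaling turn the classical test into a useful high-dimensional test. With unknown labels, Theorem 1 corrects the size. Theorem 2 shows that, for $p$ proportional to $n$, the corrected test still needs an exponentially large separation to detect two equal groups that differ in their means.

We close with some comments.

(1) The limit distribution is proved only for fixed $m$. Theorem 3 is a first-order result. We expect a Gumbel limit for a wide range of growing $m$, but we have not proved it.

(2) The boundary cases $p/n\to1/2$ and $p^2\log n\asymp n$ are not covered by Theorem 1. Three or more populations and non-normal data are also left open.

(3) Proposition 4.1 allows one coordinate to be almost arbitrary. It may therefore be useful for other alternatives that depart from $H_0$ in a single direction.

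(4) Our results concern the global maximizer, and not the local maximizers found by iterative algorithms. The maximum runs over exponentially many splits, and we report no simulations.

## 4 Proofs

We first develop the tools and then prove the theorems in turn. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm. "With high probability" means with probability tending to one. The digamma function $\psi$ satisfies $0\le\log x-\psi(x)\le1/x$ and $1/x\le\psi'(x)\le1/x+1/x^2$.

### 4.1 A Preparation

The statistic $T(A)$ is affine invariant. Let $\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^n$ be the columns of the data matrix. Under $H_0$, and also in Theorem 2, we may assume that $\mathbf x_2,\dots,\mathbf x_p$ are i.i.d. $N_n(\mathbf 0,\mathbf I)$ and independent of $\mathbf x_1$. Under $H_0$ we also take $\mathbf x_1$ standard normal. Let $\mathcal F_j=\sigma(\mathbf x_1,\dots,\mathbf x_j)$.

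Let $P_j(A)$ be the orthogonal projection onto the vectors that vanish off $A$ and are orthogonal to $\mathbf 1,\mathbf x_1,\dots,\mathbf x_{j-1}$. Put $A_0=\{1,\dots,n\}$, $A_1=A$ and $A_2=A^c$. For column $j$ and $a=0,1,2$, write

$$n_a=|A_a|,\qquad r_a=n_a-j=\operatorname{rank}P_j(A_a),\qquad U_a=\|P_j(A_a)\mathbf x_j\|^2.$$

By Gram–Schmidt orthogonalization,

$$T(A)=\sum_{j=1}^pT^{(j)}(A),\qquad T^{(j)}(A)=\frac n2\log\frac{U_0}n-\sum_{a=1}^2\frac{n_a}2\log\frac{U_a}{n_a}\ge0.\tag{4.1}$$

The inequality follows from $U_0\ge U_1+U_2$ and concavity.

Let $j\ge2$, or let $j=1$ under $H_0$. Given $\mathcal F_{j-1}$, the variables $U_1$, $U_2$ and $U_0-U_1-U_2$ are independent chi-squares with $r_1$, $r_2$ and $j$ degrees of freedom. So $T^{(j)}(A)$ is independent of $\mathcal F_{j-1}$. By the Dirichlet integral, its cumulant function $K_j$ is given for $s<r_1/n_1\le r_2/n_2$ by

$$e^{K_j(s)}=e^{-snH(n_1/n)/2}\,\frac{\Gamma(r_0/2)}{\Gamma((r_0-sn)/2)}\prod_{a=1}^2\frac{\Gamma((r_a-sn_a)/2)}{\Gamma(r_a/2)}.\tag{4.2}$$

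The key result is the following.

**PROPOSITION 4.1** *Let $m$ be fixed, $p\to\infty$ and $\limsup p/n<1/2$. Let $\mathbf x_1$ be nonrandom with distinct entries, and let $z\in\mathbb R$.*

*(i) For every $h$-set $A$, $P(T(A)>\mu_n+\sigma_nz)\le CM^{-1}e^{\tau T^{(1)}(A)-z}$, where $C$ does not depend on $z$.*

*(ii) Suppose that*

$$\frac1M\sum_{|A|=h}e^{\tau T^{(1)}(A)}\to1,\qquad\text{and}\qquad\min_{i\in A}P_2(A)_{ii}\ge\frac12\ \text{ for all but }o(M)\ h\text{-sets}.\tag{4.3}$$

*Then $P\big(\max_{|A|=h}T(A)\le\mu_n+\sigma_nz\,\big|\,\mathcal F_{p-1}\big)\to\exp(-e^{-z})$ in probability.*

We prove it through four lemmas. The expansion $f(x)=\sum_{k\ge1}p^{k+1}/(2k(k+1)x^{k-1})$ shows that $f$ is decreasing and strictly convex on $[p,\infty)$, and that

$$p^2/4\le f(x)\le p^2/4+p^3/(4x).\tag{4.4}$$

In particular, $\nu$ is convex and decreasing on $[p,n/2]$.

**LEMMA 4.1** *Let $p\ge2$, $p<l=|A|\le n/2$ and $s\ge0$.*

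*(a) If $l(1-s)\ge p+\frac12$, then*
$$(1-s)\sum_{j=1}^pK_j'(s)=f(l(1-s))+f((n-l)(1-s))-f(n(1-s))+O(p\log p).$$

*(b) If $s\le\frac12$ and $l(1-s)-j\ge\frac12$, then $K_j''(s)\le Cp+Cp^2/(l(1-s)-j)$.*

*(c) If $s\le\frac12$ and $l\ge4$, then $0\le K_1(s)\le Cs$.*

**Proof.** Put $f_j(x)=\frac x2[\log\frac x2-\psi(\frac{x-j}2)]$. From (4.2) and $n=n_1+n_2$,
$$(1-s)K_j'(s)=f_j(n_1(1-s))+f_j(n_2(1-s))-f_j(n(1-s)).$$
Since $f_1$ is bounded on $[2,\infty)$, we get (c).

For $x\ge p+\frac12$, replacing $\psi$ by $\log$ changes $\sum_jf_j(x)$ by at most $\sum_jx/(x-j)=O(p\log p)$. Replacing the sum by an integral costs at most $\frac x2\log\frac x{x-p}=O(p\log p)$. The integral is $f(x)$, which gives (a).

For (b), put $x_a=n_a(1-s)-j$. The bounds on $\psi'$ give
$$K_j''(s)\le\sum_{a=1}^2\Big(\frac{n_a^2}{2x_a}+\frac{n_a^2}{x_a^2}\Big)-\frac n{2(1-s)}=\sum_{a=1}^2\Big(\frac{jn_a}{2(1-s)x_a}+\frac{n_a^2}{x_a^2}\Big).$$
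Now use $n_a/x_a\le2(1+p/x_1)$. ■

In the rest of this subsection the assumptions of Proposition 4.1 hold, except in Lemma 4.3, and $A,B$ are $h$-sets. Put $m_a=\tau n_a$, so that $m_1=m$ and $m_0=m_1+m_2$. Write $r=r_1=h-j$, and note that $r_2\ge cn$. For $j<p$ define

$$\zeta_j=e^{\tau T^{(j)}(A)-K_j(\tau)},\qquad W_A=\prod_{j=2}^{p-1}\zeta_j.$$

Let $R=U_0^{m_0/2}U_2^{-m_2/2}$. For $2\le j<p$ write $\zeta_j=\eta_j\xi_j$, where $\eta_j=U_1^{-m/2}/EU_1^{-m/2}$ and $\xi_j$ is a constant multiple of $R$. Since $r\ge m+1$, we have $\|\eta_j\|_{q_0}\le C$ for $q_0=1+1/(2m)$.

For the last column $r=m$. Let $R^{(t)}$ be the value of $R$ when $U_1$ is replaced by $t$, with $U_2$ and $U_0-U_1$ unchanged. Put

$$\xi_p=R/ER^{(0)},\qquad P_A=P_p(A),\qquad Y_A=c_m\|P_A\mathbf x_p\|^m,\qquad c_m=\frac1{2^{m/2}\Gamma(\frac m2+1)}.$$

The density of $Y_A$ is at most $1$ and tends to $1$ at the origin. The beta integral gives
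$$c_mER^{(0)}=\frac2{m\Gamma(m/2)}\cdot\frac{\Gamma(r_0/2)\,\Gamma((r_2-m_2)/2)}{\Gamma((r_0-m_0)/2)\,\Gamma(r_2/2)}.$$
Comparing with (2.3) and (4.2), we obtain

$$C_n=e^{-\tau nH(h/n)/2}\,c_mER^{(0)}\prod_{j<p}e^{K_j(\tau)},\qquad e^{\tau(T(A)-\mu_n)}=\frac{\zeta_1W_A\,\xi_p}{MY_A}.\tag{4.5}$$

**LEMMA 4.2** *(a) For each fixed $q$ and $2\le j\le p$, $\|\xi_j-1\|_q\le Cp^{-1/2}$.*

*(b) If $j\ge2$ and $r\ge p^{1/8}$, then $\zeta_j$ is within $C/r$ in $L^2$ of an affine function of $(U_0,U_1,U_2)$.*

*(c) For $w>0$, $P(\{Y_A<w\xi_p\}\,\triangle\,\{Y_A<w\})\le Cw\min\{1,\,p^{-1/2}+w\}$.*

*(d) The expansion (2.4) holds.*

**Proof.** The variables $U_2\sim\chi^2_{r_2}$ and $U_0-U_2\sim\chi_h^2$ are independent. Put $a=U_2/r_2-1$ and $b=(U_0-U_2)/h-1$. Then
$$r_2^{-m/2}R=(1+a)^{m/2}\Big(1+\frac h{r_2}\cdot\frac{1+b}{1+a}\Big)^{m_0/2}.$$
We have $m_0h/r_2\le C$. So on $\{|a|,|b|\le\frac12\}$ this function is bounded above and below and has bounded first and second derivatives. The complementary event has probability at most $Ce^{-cp}$.

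All fixed moments of $r_2^{-m/2}R$ are bounded. Indeed, $R=U_0^{m/2}(U_2/U_0)^{-m_2/2}$ has independent factors, and $E(U_2/U_0)^{-qm_2/2}\le\exp(Cqm_2h/n)$ for large $p$.

Taylor's formula now shows that, in every $L^q$, $r_2^{-m/2}R$ is within $Cp^{-1/2}$ of a constant of order one and within $C/p$ of an affine function of $(a,b)$. For $j=p$ the same argument applies to $R^{(0)}$ and $R^{(1)}$, with the same constant. Their moments are bounded because $R^{(t)}$ increases in $t$.

This gives (a) for $j=p$. For $j<p$, the normalizing constant of $\xi_j$ is fixed by $E\eta_j\xi_j=E\eta_j=1$, and (a) follows from Hölder's inequality.

If $r\ge p^{1/8}$, then in $L^4$ the variable $\eta_j$ is within $Cr^{-1/2}$ of $1$ and within $C/r$ of an affine function of $U_1$. Multiplying the two expansions gives (b).

For (c), on $\{U_1\le1\}$ the variable $\xi_p$ lies between $R^{(0)}/ER^{(0)}$ and $R^{(1)}/ER^{(0)}$. These are independent of $Y_A$, so this case contributes at most $Cwp^{-1/2}$. The case $U_1>1$ contributes at most $P(\max\{\xi_p,1\}>c_m/w)\le Cw^2$. For $w\ge1$ the bound is trivial.

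For (d), the factor in front of the product in (4.5) is of order $h^{m/2}$. Lemma 4.1 and $K_p'(0)=O(p\log p)$ give $\sum_{j<p}K_j(\tau)=\tau\nu(h)+O(\log p)$. ■

We will use the following bound for the least singular value $s_{\min}$ of an $a\times b$ standard normal matrix with $2\le a\le b$:

$$P(s_{\min}\le\epsilon\sqrt b)\le\Big(\frac{e\,\epsilon\, b}{b-a+1}\Big)^{b-a+1}.\tag{4.6}$$

See Chen and Dongarra (2005), or Proposition A.3 of Halko et al. (2011). A matrix with one row is handled by adding a row.

**LEMMA 4.3** *Let $m\ge1$ be arbitrary. Let $A,B$ be $h$-sets with $I=A\cap B$ and $1\le|I|\le j-2\le p-2$. Put $r=h-j$ and $\mathbf X=(\mathbf x_2,\dots,\mathbf x_{j-1})$, and let a subscript select rows. Let $s_{\min}$ be the least singular value of $\mathbf X_I$. Then*

$$\operatorname{tr}\big(P_j(A)P_j(B)\big)\le\frac{\chi}{s_{\min}^2}\qquad\text{and}\qquad\frac1{1-\|P_j(A)P_j(B)\|^2}\le1+\frac{\|\mathbf X_B\|^2}{s_{\min}^2},$$

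*where $\chi$ is stochastically dominated by $\chi^2_{r(r+2)}$. If $A\cap B=\emptyset$, then $P_j(A)P_j(B)=0$.*

**Proof.** Put $J=B\setminus A$. The range of $P_j(B)$ lies in the space of vectors $v$ supported on $B$ with
$$\mathbf X_I'v_I+\mathbf X_J'v_J=0.$$
For such $v$, $s_{\min}\|v_I\|\le\|\mathbf X_B\|\,\|v_J\|$ and $\|P_j(A)v\|\le\|v_I\|$. This gives the second inequality.

For the first, condition on $\mathbf x_1$, on $\mathbf X_A$, and on the components of the rows of $\mathbf X_J$ orthogonal to the row space of $\mathbf X_I$. The corresponding part of the equation confines $v_J$ to a subspace of dimension $r+2$. Let $\mathbf O$ be an orthonormal basis of it.

If $v_J=\mathbf Ow$, the rest of the equation gives $v_I=\mathbf L\boldsymbol\Gamma w$. Here $\mathbf L$ is fixed with $\|\mathbf L\|=1/s_{\min}$, and $\boldsymbol\Gamma$ is a standard normal $|I|\times(r+2)$ matrix. The map $w\mapsto v$ does not decrease norms, and $P_j(A)$ annihilates $v_J$. Hence $\|P_j(A)P_j(B)\|_F\le\|P_j(A)\mathbf L\boldsymbol\Gamma\|_F$. The matrix $P_j(A)\mathbf L$ is fixed, with rank at most $r$ and norm at most $1/s_{\min}$. ■

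**LEMMA 4.4** *There are events $\mathcal E_{AB}\in\mathcal F_{p-1}$ such that, for large $n$,*

*(a) $M^{-2}\sum_{A,B}P(\mathcal E_{AB}^c)\le\exp(-p^{1/5})$;*

*(b) $\operatorname{tr}(P_AP_B)\le Cp^{-3/4}$ on $\mathcal E_{AB}$;*

*(c) $E[W_AW_B;\,\mathcal E_{AB}]\le1+o(1)$, uniformly in $A$ and $B$.*

**Proof.** For $a,b\in\{1,2\}$ put $t_j^{ab}=\operatorname{tr}(P_j(A_a)P_j(B_b))$. Let $\mathcal E_{AB}$ be the event that, for all $2\le j\le p$,

$$\Big|t_j^{ab}-\frac{r_ar_b}{r_0}\Big|\le Cp^{2/3}\ \text{ if } r\ge p^{5/6},\qquad\qquad t_j^{11}\le C\,\frac{r^2+p^{1/4}}p\ \text{ if } r<p^{5/6}.\tag{4.7}$$

Then (b) is immediate.

*Step 1. Proof of (a).* By Hoeffding's inequality for the hypergeometric distribution, all but a fraction $2e^{-cp^{1/3}}$ of the pairs satisfy $\big||A\cap B|-h^2/n\big|\le p^{2/3}$. Fix such a pair. Then $|A\cap B|\le0.6p$. By Lemma 4.3 and (4.6), the second condition in (4.7) fails with probability at most $2p\exp(-p^{1/4})$.

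For the first condition, fix $a,b$ and write $P=P_j(A_a)$, $Q=P_j(B_b)$ and $t_j=t_j^{ab}$. Let $u$ and $v$ be the unit vectors in the directions of $P\mathbf x_j$ and $Q\mathbf x_j$. The next projections are $P-uu'$ and $Q-vv'$, so
$$t_{j+1}=t_j-u'Qu-v'Pv+(u'v)^2.$$
Given $\mathcal F_{j-1}$, the variables $u'Qu$ and $v'Pv$ have means $t_j/r_a$ and $t_j/r_b$. The form $\mathbf x_j'PQ\mathbf x_j$ has mean $t_j$ and variance at most $2t_j$. Therefore $u'v=t_j/\sqrt{r_ar_b}+O(r^{-1/2})$ in $L^2$, and
$$E[t_{j+1}\mid\mathcal F_{j-1}]=g_j(t_j)+O(r^{-1/2}),\qquad g_j(t)=t\Big(1-\frac1{r_a}-\frac1{r_b}\Big)+\frac{t^2}{r_ar_b}.$$

Direct calculation gives $g_j(r_ar_b/r_0)=(r_a-1)(r_b-1)/(r_0-1)+O(1/n)$, and $0\le g_j'\le1$ on $[0,\min(r_a,r_b)]$. So $e_j=t_j-r_ar_b/r_0$ satisfies
$$e_{j+1}=\theta_je_j+d_j+O(r^{-1/2}),$$
where $\theta_j\in[0,1]$ and the $d_j$ are bounded martingale differences. Summation by parts yields
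$$|e_j|\le|e_2|+2\max_k\Big|\sum_{i\le k}d_i\Big|+C\sqrt p.$$
Since $t_2=|A_a\cap B_b|+O(1)$, we have $|e_2|\le Cp^{2/3}$. Azuma's inequality now proves (a).

*Step 2. Proof of (c).* A tilde marks quantities belonging to $B$. Put $\varphi_j=E[\zeta_j\tilde\zeta_j\mid\mathcal F_{j-1}]\in(0,\infty]$. Then $E\prod_{j=2}^{p-1}(\zeta_j\tilde\zeta_j/\varphi_j)\le1$. It is thus enough to show that $\sum_j\log\varphi_j\le o(1)$ on $\mathcal E_{AB}$.

First let $r\ge p^{1/8}$. By the Dirichlet integral, $E[\zeta_jU_a]=r_0(r_a-m_a)/(r_0-m_0)$ for $a=0,1,2$. Rotational symmetry then gives
$$\mathbf M:=E[\zeta_j\mathbf x_j\mathbf x_j'\mid\mathcal F_{j-1}]-\mathbf I=\frac{r_0}{r_0-m_0}\Big(\frac{m_0}{r_0}P_j(A_0)-\sum_{a=1}^2\frac{m_a}{r_a}P_j(A_a)\Big).$$
The projection of $\zeta_j$ onto polynomials of degree at most two in $\mathbf x_j$ is $1+\frac12\mathbf x_j'\mathbf M\mathbf x_j$. By Lemma 4.2(b), the remainder has norm at most $C/r$. Hence
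$$\varphi_j-1=\tfrac12\operatorname{tr}(\mathbf M\tilde{\mathbf M})+O(r^{-2})=\frac{r_0^2}{2(r_0-m_0)^2}\sum_{a,b=1}^2m_am_b\Big(\frac{t_j^{ab}}{r_ar_b}-\frac1{r_0}\Big)+O(r^{-2}).$$

If $r\ge p^{5/6}$, this is at most $Cp^{2/3}/r^2$, by (4.7) and $m_a/r_a\le C/r$.

If $p^{1/8}\le r<p^{5/6}$, each of the four terms is at most $C/p$. For $a=b=1$ use (4.7). For the other terms use $t_j^{ab}/(r_ar_b)\le1/r_2$ and $1/r_2-1/r_0\le Cp/n^2$. Both ranges contribute $o(1)$ in total.

Finally let $r<p^{1/8}$. Then $\varrho:=\|P_j(A)P_j(B)\|\le Cp^{-3/8}$. Consider the $2r$ coordinates of $P_j(A)\mathbf x_j$ and $P_j(B)\mathbf x_j$ in orthonormal bases of the two ranges. Their covariance matrix has eigenvalues in $[1-\varrho,1+\varrho]$. Their density is therefore at most $(\frac{1+\varrho}{1-\varrho})^r$ times that of $N_{2r}(\mathbf 0,(1+\varrho)\mathbf I)$. It follows that
$$E[(\eta_j\tilde\eta_j)^q\mid\mathcal F_{j-1}]\le e^{Cr\varrho}(E\eta_j^q)^2\quad\text{for }q=1\text{ and }q=q_0.$$
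By Hölder's inequality and Lemma 4.2(a), $\varphi_j\le1+Cr\varrho+Cp^{-1/2}$. These columns contribute $O(p^{-1/8})$. ■

We also need a counting bound. For small $\delta>0$, the number of $h$-sets $B$ with $|B\setminus A|\le\delta h$ is at most $(e^2n/(\delta^2h))^{\delta h}$. Since $N\ge h\log(n/h)\ge h\log2$,

$$\#\{B;\ |B\setminus A|\le\delta h\}\le M^{\omega(\delta)},\qquad\text{where }\omega(\delta)\to0\text{ as }\delta\to0.\tag{4.8}$$

**Proof of Proposition 4.1.** Put $w_A=e^{-z}W_A/M$. By (4.5), the event $T(A)>\mu_n+\sigma_nz$ is the event $Y_A<\zeta_1w_A\xi_p$. Part (i) follows from Lemma 4.2(c) and $EW_A=1$. We prove (ii) in four steps.

*Step 1. Truncation.* Under the probability measure $W_A\,dP$, the variable $\log W_A$ has mean $a_n\in[0,C\log p]$ and variance $O(\log p)$, by Lemma 4.1(b). Call $A$ *regular* if $|\log W_A-a_n|\le(\log p)^{2/3}$ and $\min_{i\in A}P_2(A)_{ii}\ge\frac12$. By Chebyshev's inequality and (4.3),
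$$\sum_AE[w_A;\ A\text{ is not regular}]\to0.$$
For regular $A$ we have $w_A\le p^C/M$.

Let $E_A=\{Y_A<w_A\}$. By (4.1), (4.3) and Lemma 4.1(c), the average of $|\zeta_1-1|$ over $A$ tends to zero. Lemma 4.2(c) then gives
$$\sum_AP(\{Y_A<\zeta_1w_A\xi_p\}\,\triangle\,E_A)\to0.$$
So it suffices to study the events $E_A$ for regular $A$. Their expected number tends to $e^{-z}$.

*Step 2. A small perturbation.* Define $\varepsilon$ by $\varepsilon^m=p^{1/20}e^{a_n}/M$. Write
$$\mathbf x_p=\sqrt{1-\varepsilon^2}\,\mathbf u+\varepsilon\mathbf v$$
with independent standard normal vectors $\mathbf u$ and $\mathbf v$, and let $\mathcal G=\sigma(\mathcal F_{p-1},\mathbf u)$. Put $\rho=\varepsilon\log p$. Call $A$ a *candidate* if it is regular and $\|P_A\mathbf u\|\le\rho$.

For regular $A$ we have $c_m\rho^m\le p^{1/10}W_A/M$. So with high probability there are at most $p^{1/8}$ candidates.

If $A$ is regular and $E_A$ occurs, then $\|P_A\mathbf x_p\|\le\varepsilon$. Given $\mathbf x_p$, the vector $\mathbf u$ is $N_n(\sqrt{1-\varepsilon^2}\,\mathbf x_p,\varepsilon^2\mathbf I)$. Hence the expected number of regular non-candidates for which $E_A$ occurs tends to zero.

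For regular $A$, also,
$$q_A:=P(E_A\mid\mathcal G)\le w_A/\varepsilon^m\le p^{-1/40}.$$

*Step 3. Exceptional pairs.* We claim that

$$\sum_{A\ne B}P(A\text{ and }B\text{ are candidates},\ \mathcal E_{AB}^c)\to0.\tag{4.9}$$

Note that $\rho^m\le p^C/M$. Choose $\delta$ with $\omega(\delta)\le1/(4m)$.

Suppose $|B\setminus A|\le\delta h$, and pick $i\in B\setminus A$. We may assume $P_2(B)_{ii}\ge\frac12$. The range of $P_B$ is a uniformly distributed subspace of the range of $P_2(B)$. So $(P_B)_{ii}/P_2(B)_{ii}$ has the Beta$(\frac m2,\frac{p-2}2)$ distribution.

The vector $P_A\mathbf u$ does not involve $u_i$. Given $\mathcal F_{p-1}$ and the other coordinates of $\mathbf u$, the event $\|P_B\mathbf u\|\le\rho$ has probability at most $\min\{1,\rho(P_B)_{ii}^{-1/2}\}$. The pair therefore contributes at most
$$C\rho^{m+1/2}E(P_B)_{ii}^{-1/4}\le p^CM^{-1-1/(2m)}.$$
By (4.8), the sum over these pairs tends to zero.

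Suppose $|B\setminus A|>\delta h$. Given $\mathcal F_{p-1}$, the joint density of $(P_A\mathbf u,P_B\mathbf u)$ is at most $(2\pi)^{-m}\Delta_{AB}$, where
$$\Delta_{AB}=\det(\mathbf I-P_AP_B)^{-1/2}\le(1-\|P_AP_B\|^2)^{-m/2}.$$
By Lemma 4.3 and (4.6), $E\Delta_{AB}^2\le C$. The sum over these pairs is at most $p^CM^{-2}\sum E[\Delta_{AB};\mathcal E_{AB}^c]$. This tends to zero by the Cauchy–Schwarz inequality and Lemma 4.4(a). Thus (4.9) holds.

*Step 4. Conclusion.* Let $S$ be the sum of $q_A$ over the candidates. By Steps 1 and 2, $ES\to e^{-z}$.

The product $q_Aq_B$ is the conditional probability of $E_A\cap E_B$ when the two events use independent copies of $\mathbf v$. Doing so only shrinks the cross-covariance, so the density bound of Step 3 gives $E[q_Aq_B\mid\mathcal F_{p-1}]\le w_Aw_B\Delta_{AB}$. On $\mathcal E_{AB}$ we have $\Delta_{AB}=1+o(1)$. By (4.9) and Lemma 4.4(c),
$$ES^2\le p^{-1/40}ES+e^{-2z}+o(1).$$
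Hence $S\to e^{-z}$ in probability.

With high probability there are at most $p^{1/8}$ candidates, and $\mathcal E_{AB}$ holds for each pair of them. Given $\mathcal G$, the coordinates of the vectors $P_A\mathbf v$, for candidates $A$, are then jointly normal. Their covariance matrix differs from the identity by at most $Cp^{1/4}p^{-3/4}$ in squared Frobenius norm. By Pinsker's inequality, their law is within $o(1)$ of the product law in total variation.

The conditional probability that no candidate's event occurs is therefore
$$\prod(1-q_A)+o_P(1)=e^{-S}+o_P(1).$$
This proves (ii). ■

If $\mathbf x_1$ is random and (4.3) holds in probability, then (ii) remains true. Indeed, one can condition on $\mathbf x_1$ and pass to subsequences.

### 4.2 Proofs of Theorem 1 and Corollary 1

Under $H_0$, condition (4.3) holds in probability. Its first part follows from $T^{(1)}\ge0$ and Lemma 4.1(c). Its second part says that the leverages of $h$ i.i.d. normal numbers are at most $1/2$, which is true with high probability. Hence, whenever $p\to\infty$ and $\limsup p/n<1/2$,

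$$\Big(\max_{|A|=h}T(A)-\mu_n\Big)\Big/\sigma_n\ \text{ converges in distribution to }G.\tag{4.10}$$

**Proof of Theorem 1.** It remains to exclude the sizes $h<l\le n/2$. The assumptions give $p\ge n^{1/3}$ and
$$s_0:=\sqrt{n/(p^2\log p)}\to0,\qquad n/s_0=s_0p^2\log p=o(pN).$$
For the last relation, use $N\ge h\log(n/h)$ and treat $p\le n^{2/3}$ and $p>n^{2/3}$ separately.

Put $s_l=\min\{s_0,\,(l-p-\frac12)/l\}$. By Lemma 4.1,
$$s_l^{-1}\sum_jK_j(s_l)\le\nu(l)+Cp\log p+Cs_0p^2\log p.$$
For each $l$, take any nonrandom family of at most $e^{N_l}$ $l$-sets. By Markov's inequality and a union bound, with high probability all sets in all these families satisfy

$$T(A)\le\nu(l)+N_l/s_l+o(pN).\tag{4.11}$$

Take $N_l=\log\binom nl$. If $s_l=s_0$, then $N_l/s_l=o(pN)$. Otherwise $l=(1+o(1))h$ and $1/s_l\le l/(m+\frac12)$. Also $N_l\le(l/h)N$, by log-concavity of the binomial coefficients. Since $\nu(l)\le\nu(h)$, we get from (2.4) that, with high probability,

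$$\max_{h<|A|\le n/2}T(A)\le\nu(h)+(1+o(1))\frac{hN}{m+1/2}\le\mu_n-c\,pN.\tag{4.12}$$

Since $pN/\sigma_n\to\infty$, (4.10) and (4.12) prove the theorem. ■

**Proof of Corollary 1.** The penalty $nH(l/n)$ increases on $l\le n/2$. So Theorem 1 gives the result when $p^2(\log n)/n\to\infty$. By a subsequence argument, it remains to treat $p\le\sqrt n$. Then $N\sim p\log(n/p)$ and $\mu_n-nH(h/n)\sim pN$.

For $l\ge p+2$ take $s=1-(p+\frac12)/l$. Integrating Lemma 4.1(a) and using (4.4), we get
$$\frac1s\sum_jK_j(s)\le\Big(\frac14+o(1)\Big)\frac{p^2}s\log\frac1{1-s}+\frac{p^2}2\le\Big(\frac14+o(1)\Big)pN.$$
Moreover, $\binom nl\le e^{nH(l/n)}$ and
$$\Big(\frac1s-1\Big)nH\Big(\frac ln\Big)\le\frac{(p+\frac12)\,l}{l-p-\frac12}\log\frac{en}l\le\Big(\frac23+o(1)\Big)pN.$$
By the union bound, with high probability $T(A)-nH(|A|/n)\le(\frac{11}{12}+o(1))pN$ for all $p+2\le|A|\le n/2$. The result follows from (4.10). ■

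### 4.3 Proof of Theorem 2

We may take $\mathbf x_1=\mathbf g+D_n\mathbf 1_{A^*}$ with $\mathbf g$ standard normal. Put
$$L=\tfrac12\log(1+D_n^2/4),\qquad L_0=(\mu_n-\bar\mu_n)/n,$$
so that $\kappa_n=L-L_0$. Call a set *pure* if it lies in $A^*$ or in its complement, and *mixed* otherwise.

*Step 1. An entropy inequality.* We have $\bar\mu_n=\nu(n/2)+O(n)$ and, by (4.4), $0\le\nu(h)-\nu(n/2)\le p^2/4$. So (2.4) gives
$$cn\le L_0\le hH(y)+\frac{p^2}{4n}+o(n).$$
Put $N^*=\log\binom{n/2}h$. Then
$$N-N^*=\sum_{i<h}\log\frac{n-i}{n/2-i}\ge h\log2+\frac{h(h-1)}{2n}.$$
Since $H(y)<\log2$, it follows that

$$N^*+L_0\le N-cn.\tag{4.13}$$

*Step 2. The $h$-sets.* For $j=1$, the $U_a$ are noncentral chi-squares with at least $cn$ degrees of freedom. Uniformly in the noncentrality, $U_a/EU_a$ tends to $1$ in probability and has bounded positive and negative moments of each fixed order.

Let $\pi=|A\cap A^*|/h$. The set $A^c$ contains at least $cn$ points of each population. By Hölder's inequality,
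$$Ee^{\tau T^{(1)}(A)}\le C\Big(\frac{1+D_n^2}{1+D_n^2\pi(1-\pi)}\Big)^{1/2}.$$
This is at most $C\sqrt n$ for mixed $A$ and at most $Ce^L$ for pure $A$. If $|\pi-\frac12|\le n^{-1/4}$, the expectation tends to $1$, and the leverage condition in (4.3) holds with high probability.

The fraction of $h$-sets with $|\pi-\frac12|>n^{-1/4}$ is at most $2e^{-c\sqrt n}$. The fraction of pure ones is $2e^{N^*-N}$. By (4.13),
$$\frac1M\sum_{|A|=h}Ee^{\tau T^{(1)}(A)}\le1+o(1)+Ce^{\kappa_n-cn}.$$

If $\kappa<\infty$, then (4.3) holds in probability, and Proposition 4.1(ii) applies. By part (i), for each fixed $z$, with high probability no $h$-set with $|\pi-\frac12|>n^{-1/4}$ exceeds $\mu_n+\sigma_nz$.

If $\kappa=\infty$, part (i) gives $\max_{|A|=h}T(A)\le\mu_n+h\kappa_n+O_P(n)$.

*Step 3. The true split.* We have $T^{(1)}(A^*)=nL+o_P(n)$. The other terms of (4.1) have their null distributions, and under $H_0$ the first term is $O_P(1)$. By (2.5),

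$$T(A^*)=\bar\mu_n+nL+n\sigma Z_n=\mu_n+n\kappa_n+n\sigma Z_n,\tag{4.14}$$

where $Z_n$ converges in distribution to $N(0,1)$.

Lemma 4.1(b) gives $\operatorname{Var}T^{(p)}(A^*)=O(n)$. So $Z_n$ is $\mathcal F_{p-1}$-measurable up to $o_P(1)$. When $\kappa<\infty$, the conditional form of Proposition 4.1(ii) shows that $Z_n$ is asymptotically independent of the maximum over $h$-sets.

*Step 4. All other splits.* For a set $A$ with $|A|>p$, put $U(A)=\|P_1(A)\mathbf x_1\|^2$. A noncentral chi-square stochastically dominates the central one, and $P(\chi_k^2\le\epsilon k)\le(e\epsilon)^{k/2}$. So with high probability $U(A)\ge cn$ for all such $A$.

With high probability we also have $\max_i|g_i|\le\log n$ and $U(A_0)\le2ne^{2L}$. Every mixed $A$ then has $U(A)\ge\frac12(D_n-2\log n)_+^2$, and hence $U(A)\ge ce^{2L}$.

Let $h<l=|A|\le n/2$, and suppose $A$ does not give the true split. Then $A^c$ is mixed. Therefore
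$$T^{(1)}(A)\le Cn\log n\ \text{ if $A$ is mixed},\qquad T^{(1)}(A)\le lL+Cn\log n\ \text{ if $A$ is pure}.$$
The bounds (4.11) and (4.12) apply to $T(A)-T^{(1)}(A)$, since they use only marginal distributions and $T^{(1)}\ge0$. So every mixed $A$ has $T(A)\le\mu_n-cn^2$.

For pure $A$, apply (4.11) with $N_l=\log\big(2\binom{n/2}l\big)$. If $s_l<s_0$, then
$$T(A)-l\kappa_n\le\nu(h)+h(L_0+N^*)+o(n^2)\le\mu_n-cn^2$$
by (4.13). If $s_l=s_0$, then $T(A)-l\kappa_n\le lL_0+\nu(l)+o(n^2)$. The function $lL_0+\nu(l)$ is convex. At $l=h$ it is at most $\mu_n-cn^2$ by (4.13), and at $l=n/2$ it equals $\mu_n-nL_0/2+O(n)$.

Thus, with high probability, all these splits satisfy
$$T(A)\le\mu_n-cn^2+\tfrac n2\max\{\kappa_n,0\}.$$

If $\kappa<\infty$, only the $h$-sets and the true split compete. Steps 2 and 3 then give all three assertions, because $\sigma_n/n\to y$. If $\kappa=\infty$, then $h<n/2$ and (4.14) show that the true split wins with high probability and that $(T_n-\mu_n)/n\to\infty$. ■

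### 4.4 Proof of Theorem 3

**LEMMA 4.5** *Let $P$ and $Q$ be projections of rank $r\ge8$ with $t=\operatorname{tr}(PQ)\le r/2$. Let $0<u\le r/8$ and let $\mathbf x$ be standard normal. Then*
$$E\big[\|P\mathbf x\|^{-u}\|Q\mathbf x\|^{-u}\big]\le e^{32tu^2/r^2}\big(E\|P\mathbf x\|^{-u}\big)^2.$$

**Proof.** Tilting by $\|P\mathbf x\|^{-u}$ changes the law of $\|P\mathbf x\|^2$ from $\chi_r^2$ to $\chi^2_{r-u}$. So the tilted law of $\mathbf x$ is the mixture of $N(\mathbf 0,\mathbf I-bP)$ over $b\sim\text{Beta}(\frac u2,\frac{r-u}2)$.

Let $\tilde b$ be an independent copy of $b$. A Gaussian integral shows that the ratio to be bounded equals $E\det(\mathbf I-b\tilde bPQ)^{-1/2}$. Since $1-b\lambda\ge(1-b)^\lambda$ for $\lambda\in[0,1]$, this is at most $E(1-b)^{-\tilde bt/2}$.

For $0\le a\le r/4$, the derivative of $\log E(1-b)^{-a}$ is $\psi(\frac r2-a)-\psi(\frac{r-u}2-a)\le8u/r$. Using this twice,
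$$E(1-b)^{-\tilde bt/2}\le Ee^{4\tilde btu/r}\le E(1-\tilde b)^{-4tu/r}\le e^{32tu^2/r^2}.\qquad■$$

**Proof of Theorem 3.** Note that $N\asymp n$, $\ell\to\infty$, and

$$\Psi_n=\min_{0<u\le m}\Big(\frac Nu+\frac{u\ell}4\Big)=\max_{0\le\beta\le1}\Big(\sqrt{\beta N\ell}+\frac{(1-\beta)N}m\Big).\tag{4.15}$$

In particular $\Psi_n\ge\max\{\sqrt{N\ell},\,N/m\}$ and $\Psi_n=o(n)$.

Put $F(A)=-\frac12(\log\det\mathbf S_A-E\log\det\mathbf S_A)$, and index the columns by $r=|A|-j$. Then $F(A)=\sum_rF_r(A)$, where the $F_r(A)$ are independent centered copies of $-\frac12\log\chi_r^2$. Their cumulant functions satisfy $k_r''(u)=\frac14\psi'(\frac{r-u}2)$.

Sets of size at least $n/2$ have $r\ge cn$ throughout. By Chernoff's bound, $|F|\le C\sqrt n$ on all of them with high probability. Hence, uniformly over the sets in (2.2),

$$T(A)=\nu(|A|)+|A|F(A)+O_P(n^{3/2}).\tag{4.16}$$

*Step 1. The upper bound.* Let $|A|\ge h$ and $0\le u\le m-\frac12$. Then
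$$\log Ee^{uF(A)}\le\int_0^u(u-v)\Big(\frac12\log\frac p{m-v}+C\Big)dv\le\frac{u^2}4(\ell+C).$$
Take $u=\min\{m-\frac12,\,2\sqrt{N/\ell}\}$ and apply the union bound.

For $|A|\le p+\epsilon n$ this gives $F(A)\le(1+\epsilon')\Psi_n$, where $\epsilon'\to0$ as $\epsilon\to0$. For larger sets it gives $|A|F(A)\le Cn\Psi_n=o(n^2)$, while $\nu(|A|)\le\nu(h)-c_\epsilon n^2$. Both upper bounds follow.

By (4.16), it remains to prove that $\max_{|A|=h}F(A)\ge(1-o_P(1))\Psi_n$.

*Step 2. A separated family.* Fix $\beta\in(0,1)$ and a small $\delta>0$. By (4.8), a greedy choice gives a family $\mathcal A$ of $h$-sets with $|B\setminus A|>\delta h$ for all distinct members, and with $N_0:=\log|\mathcal A|\ge(1-\omega(\delta))N$.

By Lemma 4.3, (4.6) and a union bound, with high probability

$$\operatorname{tr}(P_j(A)P_j(B))\le C\Big(1+\frac{r^2}n\Big)\qquad\text{and}\qquad\|P_j(A)P_j(B)\|\le1-\frac1C\tag{4.17}$$

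for all distinct $A,B\in\mathcal A$ and all $r=h-j\le\delta h/4$. Choose $\delta'>0$ so small that $\delta'n\le\delta h/4$ and the first bound is at most $r/2$ on
$$\mathcal R=\{r;\ \max(m,\sqrt n)<r\le\delta'n\}.$$
Put $\ell'=\sum_{r\in\mathcal R}1/r$ and $F^*(A)=\sum_{r\in\mathcal R}F_r(A)$. Then $\ell'\to\infty$.

The sum of $1/r$ over the indices outside $\mathcal R$ is at most $\log_+(\sqrt n/m)+C=o(\Psi_n^2/n)$. Also $k_r(-u)\le Cu^2/r$ for $u\ge0$. So, uniformly in $A$, the columns outside $\mathcal R$ contribute at least $-o_P(\Psi_n)$ to $F(A)$. This is true with or without the last column. For the same reason, $\sqrt{N\ell'}=\sqrt{N\ell}+o(\Psi_n)$.

*Step 3. Many sets have large $F^*$.* Put $u=2\sqrt{\beta N_0/\ell'}=o(\sqrt n)$. For $r\in\mathcal R$ and $|v|\le Cu$ we have $k_r(v)=(1+o(1))v^2/(4r)$.

Reveal the columns in their natural order. Let $V(A)$ be the running product of the factors $e^{uF_r(A)-k_r(u)}$, $r\in\mathcal R$, and let $\bar V$ be its average over $\mathcal A$. Both are mean-one martingales.

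Let $3c_0=(1-\sqrt\beta)^2$. Doob's inequality with exponent $\beta^{-1/2}$ and a union bound show that, with high probability, $V(A)\le e^{(1-2c_0)N_0}$ for all $A\in\mathcal A$ at all times. Stop before a column if this bound fails, if (4.17) fails for that column, or if $\bar V<e^{-c_0N_0}$.

Before stopping, the next ratio $\lambda$ of successive values of $\bar V$ is a weighted average of the new factors, with weights at most $e^{-c_0N_0}$. By Lemma 4.5 and (4.17), its conditional variance is at most
$$e^{-c_0N_0+Cu^2/r}+e^{C(u^2/r^2+u^2/n)}-1\le v_n,$$
for a nonrandom sequence $v_n\to0$.

On $\{\lambda\ge\frac12\}$ we have $(\log\lambda)_-\le2|\lambda-1|$. The event $\{\lambda<\frac12\}$ has probability at most $4v_n$. On it, Jensen's inequality bounds $(\log\lambda)_-$ by the weighted average of $|uF_r(A)-k_r(u)|$. The Cauchy–Schwarz inequality therefore gives, conditionally,
$$E(\log\lambda)_-\le C\sqrt{v_n}\,(1+u^2/r).$$
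The sum of these bounds over $r\in\mathcal R$ is $o(n)$. So with high probability the process is never stopped, and its final value satisfies $\log\bar V\ge-o(n)$.

Fix $0<\epsilon<(1-\beta)/10$, and let $\mathcal A_1=\{A\in\mathcal A;\ |F^*(A)-u\ell'/2|\le\epsilon u\ell'\}$. Chernoff's bound gives $E[V(A);A\notin\mathcal A_1]\le e^{-c_\epsilon n}$. Hence $\mathcal A_1$ carries at least half of $\bar V$ with high probability. On $\mathcal A_1$ we have $\log V(A)\le(\beta+4\epsilon+o(1))N_0$. Therefore, with high probability,

$$\log|\mathcal A_1|\ge(1-\beta-5\epsilon)N_0,\qquad\text{and}\qquad F^*(A)\ge(1-2\epsilon)\sqrt{\beta N_0\ell'}\ \text{ for all }A\in\mathcal A_1.\tag{4.18}$$

*Step 4. The last column.* If $m^2\ell/N\to\infty$, then $N/m=o(\Psi_n)$, and (4.18) with $\beta$ close to $1$ finishes the proof. By a subsequence argument we may thus assume $m^2\ell=O(N)$, so that $m=o(\sqrt n)$.

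The family $\mathcal A_1$ is determined by the columns with $r>\sqrt n$. Let $j_0$ be the next column. On (4.17), $\operatorname{tr}(P_{j_0}(A)P_{j_0}(B))\le C$ for distinct $A,B\in\mathcal A$. Also
$$P_B\le P_{j_0}(B)\qquad\text{and}\qquad E[P_A\mid\mathcal F_{j_0-1}]=\frac m{h-j_0}P_{j_0}(A).$$
So the conditional mean of $\operatorname{tr}(P_AP_B)$ is $O(m/\sqrt n)=o(1)$.

On (4.17) we have $\Delta_{AB}=\det(\mathbf I-P_AP_B)^{-1/2}\le1+C\operatorname{tr}(P_AP_B)$. Hence the average of $\Delta_{AB}$ over distinct pairs in $\mathcal A_1$ tends to $1$ in probability.

Define $\rho$ by $c_m\rho^m|\mathcal A_1|=n$. Then $\log\rho=-m^{-1}\log|\mathcal A_1|+O(\log n)\to-\infty$. Count the sets $A\in\mathcal A_1$ with $\|P_A\mathbf x_p\|\le\rho$. Given $\mathcal F_{p-1}$, this count has mean $(1+o(1))n$ and second moment at most $n+(1+o_P(1))n^2$. It is therefore positive with high probability.

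For such a set, the last column contributes at least $m^{-1}\log|\mathcal A_1|-C\log n$ to $F(A)$. Combining this with (4.18) and Step 2,
$$\max_{|A|=h}F(A)\ge(1-2\epsilon)\sqrt{\beta N_0\ell}+\frac{(1-\beta-5\epsilon)N_0}m-o_P(\Psi_n).$$
Let $\epsilon\to0$ and $\delta\to0$. Along a further subsequence the maximizer in (4.15) converges, and we let $\beta$ approach its limit. This completes the proof. ■

## References

[1] Bai, Z., Jiang, D., Yao, J. and Zheng, S. (2009). Corrections to LRT on large-dimensional covariance matrix by RMT. *Ann. Stat.* 37, 3822-3840.

[2] Biskup, M. and Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. *Comm. Math. Phys.* 345, 271-304.

[3] Cai, T., Jiang, T. and Li, X. (2021). Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. *Ann. Appl. Probab.* 31, 2953-2990.

[4] Carmona, P. and Hu, Y. (2002). On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields* 124, 431-457.

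[5] Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 27, 603-620.

[6] Comets, F., Shiga, T. and Yoshida, N. (2003). Directed polymers in a random environment: path localization and strong disorder. *Bernoulli* 9, 705-723.

[7] Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. *arXiv:2110.01602.*

[8] Day, N. E. (1969). Estimating the components of a mixture of normal distributions. *Biometrika* 56, 463-474.

[9] Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 2613-2626.

[10] Dette, H. and Dörnemann, N. (2020). Likelihood ratio tests for many groups in high dimensions. *J. Multivariate Anal.* 178, 104605.

[11] Dong, Z., Jiang, T., Pham, T. and Yao, J. (2026). Extreme principal minors of Wishart and deformed GOE matrices. *arXiv:2608.13154.*

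[12] Dörnemann, N. (2023). Likelihood ratio tests under model misspecification in high dimensions. *J. Multivariate Anal.* 193, 105122.

[13] Grimmett, G. and Janson, S. (2003). On smallest triangles. *Random Structures Algorithms* 23, 206-223.

[14] Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 53, 217-288.

[15] Han, Q., Jiang, T. and Shen, Y. (2023). Contiguity under high-dimensional Gaussianity with applications to covariance testing. *Ann. Appl. Probab.* 33, 4272-4321.

[16] Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria. *Ann. Stat.* 6, 117-131.

[17] Jiang, T. and Qi, Y. (2015). Likelihood ratio tests for high-dimensional normal distributions. *Scand. J. Stat.* 42, 988-1009.

[18] Jiang, T. and Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. *Ann. Stat.* 41, 2029-2074.

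[19] McLachlan, G. and Peel, D. (2000). Finite Mixture Models. *Wiley.*

[20] Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications, Vol. B*, 283-297. Reidel.

[21] Scott, A. J. and Symons, M. J. (1971). Clustering methods based on likelihood ratio criteria. *Biometrics* 27, 387-397.

[22] Silverman, B. and Brown, T. (1978). Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* 15, 815-825.

[23] Symons, M. J. (1981). Clustering criteria and multivariate normal mixtures. *Biometrics* 37, 35-43.

[24] Wilks, S. S. (1932). Certain generalizations in the analysis of variance. *Biometrika* 24, 471-494.

[25] Yakir, O. and Zeitouni, O. (2021). The minimum modulus of Gaussian trigonometric polynomials. *Israel J. Math.* 245, 543-566.

[26] Zhao, H. (2026). On the log determinant of sample correlation matrices under Gaussianity. *arXiv:2608.00565.*
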